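# Sharp bandwidth conditions for recovering piecewise smooth functions from nonuniform Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandwidth $K$ needed to recover a piecewise smooth function from nonuniform Fourier samples. Adcock, Gataric and Hansen gave a sufficient condition in terms of first derivatives and uniform norms in the reconstruction space. We replace it by a condition of arbitrary order $r$, which has the optimal constant in its mesh term and gives the optimal, exponential, dependence of the reconstruction constant on $r$. For $r=1$ we also find the optimal constant in the derivative term. For polynomials of degree less than $n_j$ on any number of cells of lengths $h_j$, we deduce that the reconstruction constant is exponential in $\max_j n_j^2/(Kh_j)$, down to nearly the local Nyquist bandwidth. For splines of fixed degree on arbitrary knots, we obtain matching necessary and sufficient density conditions.

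## 1 Introduction

Magnetic resonance and radar imaging deliver samples of a Fourier transform at irregular frequencies, and the objects being imaged usually have jumps. Nonuniform generalized sampling (NUGS) [1] fits such data in a space $\mathrm T$ chosen to suit the object. Its stability and accuracy are governed by one number, the reconstruction constant $C$. The basic question is how $C$ depends on $\mathrm T$ and on the bandwidth $K$ of the samples.

Adcock, Gataric and Hansen [2] gave a general answer for spaces of piecewise $\mathrm H^1$ functions. Their main result shows that $C$ is bounded when
$$K\gtrsim \gamma+\zeta^2+1/\eta. \tag{1}$$
Here $\gamma$ and $\zeta$ are the largest ratios $\|f'\|/\|f\|$ and $\|f\|_\infty/\|f\|$ on a cell for $f\in\mathrm T$, and $\eta$ is the length of the shortest cell. This does not locate the bandwidth at which stability begins, and it says nothing when (1) fails.

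We address both points. Our main result, Theorem 2, shows that for every $r\ge1$,
$$K\ge\max\Big\{\frac{1+\epsilon}{2}\rho_r,\ A\gamma_r\Big\}+Br\quad\Longrightarrow\quad C\lesssim A^r .$$
Here $\gamma_r$ measures the growth of $r$th derivatives in $\mathrm T$, and $\rho_r\le r/\eta$ is a local density of degrees of freedom. The constants do not depend on $r$, on $\mathrm T$ or on the partition. Neither the factor $1/2$ nor the exponential growth in $r$ can be improved. For $r=1$ we show in addition that $\zeta$ can be dropped from (1), and that the critical coefficient of $\gamma$ is $1/(2\pi\tau_*)=0.1909\ldots$, where $\tau_*\operatorname{artanh}\tau_*=1$.

The freedom to choose $r$ is what takes us beyond the range (1). For polynomials of degree less than $n_j$ on cells of lengths $h_j$, condition (1) requires $K\gtrsim\sigma=\max_j n_j^2/h_j$. We prove that $1+\log C\asymp1+\sigma/K$ as soon as $K\ge(1+\epsilon)\max_j n_j/(2h_j)+O(\max_j n_j)$.

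## 2 The reconstruction problem

Functions in $\mathrm H=\mathrm L^2(0,1)$ are extended by zero to $\mathbb R$, and $\hat f(\omega)=\int f(x)e^{-2\pi\mathrm i\omega x}\,dx$. We write $\|\cdot\|$, $\|\cdot\|_I$ and $\|\cdot\|_{[z]}$ for the $\mathrm L^2$ norms over $\mathbb R$, $I$ and $(-z,z)$, and $\operatorname{sinc}x=\sin x/x$.

Given frequencies $\Omega=\{\omega_1<\dots<\omega_N\}\subseteq[-K,K]$ and weights $\mu_n>0$, put $\|f\|_\Omega^2=\sum_n\mu_n|\hat f(\omega_n)|^2$. The NUGS reconstruction $\tilde f$ of $f$ in a finite-dimensional space $\mathrm T\subseteq\mathrm H$ minimizes $\|f-g\|_\Omega$ over $g\in\mathrm T$. Set
$$C_1=\inf_{f\in\mathrm T,\ \|f\|=1}\|f\|_\Omega^2,\qquad C_2=\sup_{f\in\mathrm H,\ \|f\|=1}\|f\|_\Omega^2,\qquad C(\Omega,\mathrm T)=\sqrt{C_2/C_1}\ge1.$$
By [1, 2],
$$\|f-\tilde f\|\le C(\Omega,\mathrm T)\inf_{g\in\mathrm T}\|f-g\|,\qquad\|\tilde f\|\le C(\Omega,\mathrm T)\|f\|. \tag{2}$$
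Conversely, any method that is exact on $\mathrm T$ amplifies some perturbation of the weighted data by at least $C_1^{-1/2}$. By *stability* we mean boundedness of $C(\Omega,\mathrm T)$.

**Definition 1** ([1])**.** Let $0<\delta<1$, $\omega_0=\omega_N-2K$ and $\omega_{N+1}=\omega_1+2K$. The set $\Omega$ is *$(K,\delta)$-dense* if $\omega_{n+1}-\omega_n\le\delta$ for $0\le n\le N$. For such sets we always take $\mu_n=(\omega_{n+1}-\omega_{n-1})/2$.

The concentration and the residual of $\mathrm T$ are
$$\beta(\mathrm T,z)=\inf\{\|\hat f\|_{[z]}:f\in\mathrm T,\ \|f\|=1\},\qquad E(\mathrm T,z)=\sqrt{1-\beta(\mathrm T,z)^2}.$$
In [2], $E$ is made small by comparing $\mathrm T$ with piecewise constants. We keep the idea of a comparison space, but allow $\beta$ to be exponentially small.

**Remark 1.** For a single polynomial of degree $n$ and ordinary Fourier coefficients, $K\gtrsim n^2$ is sufficient for stability [12]. A lower bound $c^{n^2/K}$ was proved in [4], where a matching upper bound is conjectured. Adcock, Gataric and Romero [3] transferred the quadratic rate, but not the exponential estimate, to nonuniform samples. Theorem 4 gives both exponential bounds for all partitions and all $\delta<1$. Our upper bounds do not cover the critical density $\delta=1$.

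For fixed degree and well-separated knots, a lower bound for $\beta$ above the Nyquist bandwidth can be extracted from the Ingham–Beurling theorems for divided differences [5, 6]. Theorem 2 requires control of the dependence on the degree. We obtain it by counting sign changes, as in the Sturm–Hurwitz theorem; see [8], and [13, 14, 17] for quantitative versions. Unlike the latter, Lemma 4 below uses only a local count and is uniform in the total number of sign changes. It is related in spirit to super-resolution estimates for positive sources [16].

## 3 Sufficient conditions for stability and quasi-optimality

We first show that any lower bound on $\beta$ passes to the samples, at a logarithmic cost in bandwidth. This refines, in one dimension, the transference estimate [3, (1.15)].

We use Gröchenig's inequality [11] (see also [1, Lemma 4.2]). Let $(\omega_n)_{n\in\mathbb Z}$ be nondecreasing and unbounded in both directions, with gaps at most $\delta$ and weights as in Definition 1. If $g\in\mathrm L^2$ is supported in an interval of length $l<1/\delta$, then
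$$(1-l\delta)\|g\|\le\Big(\sum_{n\in\mathbb Z}\mu_n|\hat g(\omega_n)|^2\Big)^{1/2}\le(1+l\delta)\|g\|. \tag{3}$$

**Lemma 1.** *Suppose that $\beta(\mathrm T,z)\ge\beta_0>0$, and put $\theta=16/((1-\delta)\beta_0)$. If $\Omega$ is $(K,\delta)$-dense and $K\ge z+15(1-\delta)^{-1}\log\theta$, then $C(\Omega,\mathrm T)\le\theta$.*

*Proof.* Extend $\Omega$ periodically with period $2K$. The original points keep their weights, and the new ones satisfy $|\omega|\ge K$. By (3), $C_2\le4$.

Let $a=(1-\delta)/2$, $m=\lceil\log\theta\rceil\le\frac43\log\theta$ and $R=em/a$, so that $z+2R\le K$. Let $\kappa$ be the probability density proportional to $\operatorname{sinc}^{2m}(\pi a\omega/(2m))$. Since
$$\int_{\mathbb R}\operatorname{sinc}^{2m}t\,dt\ge2(\pi/2)^{1-2m},\qquad\int_{|t|>\pi e/2}\operatorname{sinc}^{2m}t\,dt\le2(\pi e/2)^{1-2m},$$
the mass of $\kappa$ outside $[-R,R]$ is at most $e^{-m}\le1/\theta$. Hence $W=\kappa*\mathbf 1_{[-z-R,z+R]}$ takes values in $[0,1]$, is at least $1/2$ on $[-z,z]$, and is at most $1/\theta$ for $|\omega|\ge K$.

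Let $f\in\mathrm T$ with $\|f\|=1$. The inverse transform of $W$ is supported in $[-a/2,a/2]$. So $W\hat f=\hat g$, where $g$ is supported in an interval of length $1+a$. Note that $1-(1+a)\delta\ge a$. Applying (3) to $g$, and then to $f$, gives
$$4/\theta=a\beta_0/2\le a\|g\|\le\|f\|_\Omega+2/\theta .$$
Thus $C_1\ge4/\theta^2$. ∎

Now fix nodes $0=w_0<\dots<w_{k+1}=1$, and let $I_j=(w_j,w_{j+1})$, $h_j=|I_j|$ and $\eta=\min_j h_j$. Let $\mathrm H^r_w$ consist of the functions whose restriction to each $I_j$ lies in $\mathrm H^r(I_j)$. Derivatives of such functions are taken cell by cell.

**Definition 2.** Let $\mathrm T\subseteq\mathrm H_w^r$. Let $n_j$ be the least $n\ge1$ such that $\mathrm T|_{I_j}$ consists of polynomials of degree less than $n$, with $n_j=\infty$ if there is none. We set
$$\gamma_r=\sup\{\|f^{(r)}\|^{1/r}:f\in\mathrm T,\ \|f\|=1\},\qquad\rho_r=\max_j\frac{\min\{r,n_j\}}{h_j}.$$

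Note that $\gamma_1\le\gamma$ and $\rho_1=1/\eta$. In this first-order case, an explicit calculation is possible.

**Theorem 1.** *Let $\mathrm T\subseteq\mathrm H^1_w$. If $z,s>0$ and $0<t<1$ satisfy*
$$t\operatorname{artanh}t+\frac1{2z\eta}\,\frac{1+t^2}{1-t^2}\le s\arctan\frac1s, \tag{4}$$
*then*
$$E(\mathrm T,z)^2\le\frac{s^2+\gamma_1^2/(2\pi z)^2}{s^2+t^2}. \tag{5}$$
*In particular:*

*(i) $E(\mathrm T,z)^2\le\frac8z\big(\frac{\gamma_1}{2\pi}+\frac1\eta\big)$ for all $z>0$.*

*(ii) Let $0<\tau<1$ and $\lambda>0$ satisfy $\tau\operatorname{artanh}\tau+\lambda\frac{1+\tau^2}{1-\tau^2}<1$. There is $B=B(\tau,\lambda,\delta)$ such that $C(\Omega,\mathrm T)\le B$ for every $(K,\delta)$-dense $\Omega$ with*
$$K\ge\max\Big\{\frac{\gamma_1}{2\pi\tau},\ \frac1{2\lambda\eta}\Big\}+B. \tag{6}$$

*Proof.* Let $f\in\mathrm T$ with $\|f\|=1$. Integration by parts gives
$$\widehat{f'}(\omega)=2\pi\mathrm i\,\big(\omega\hat f(\omega)-\Sigma(\omega)\big),\qquad\Sigma(\omega)=\sum_{j=0}^{k+1}a_je^{-2\pi\mathrm i\omega w_j},$$
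where $2\pi\mathrm i\,a_j$ is the jump of $f$ at $w_j$. Put $a=\sum_j|a_j|^2$. The Montgomery–Vaughan inequality [15] states that $\big|\int_J|\Sigma|^2-a|J|\big|\le a/\eta$ for every bounded interval $J$. Integrating over level sets, we obtain
$$\Big|\int\varphi|\Sigma|^2-a\int\varphi\Big|\le\frac a\eta\sup\varphi \tag{7}$$
for every integrable $\varphi\ge0$ whose superlevel sets are intervals.

Let $v(\omega)=s^2z^2$ for $|\omega|<z$, and $v(\omega)=-t^2z^2$ otherwise. Since $\omega^2+v>0$, completing the square in $\hat f$ yields
$$|\omega\hat f-\Sigma|^2+v|\hat f|^2\ge\frac v{\omega^2+v}|\Sigma|^2 .$$
Integrate, and apply (7) separately on $(-z,z)$ and on the two remaining half-lines. The integral of the right-hand side is at least
$$a\Big(2zs\arctan\frac1s-\frac1\eta-2zt\operatorname{artanh}t-\frac{2t^2}{\eta(1-t^2)}\Big),$$
which is nonnegative by (4). With $X=1-\|\hat f\|_{[z]}^2$, it follows that $\gamma_1^2/(2\pi)^2+s^2z^2(1-X)-t^2z^2X\ge0$. This proves (5).

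For (i), put $u=(\gamma_1/(2\pi)+1/\eta)/z$. We may assume that $u\le1/8$. With $t=\sqrt u$ and $s=5u/2$, the left side of (4) is at most $25u/14$ and the right side is at least $5\pi u/8$. So (5) applies and gives $E^2\le29u/4$.

For (ii), let $z$ be the maximum in (6). Since $s\arctan(1/s)\to1$ as $s\to\infty$, (4) holds for some $t>\tau$ and $s$ depending only on $\tau$ and $\lambda$. Then $\beta(\mathrm T,z)^2\ge(t^2-\tau^2)/(s^2+t^2)$, and Lemma 1 applies. ∎

Part (i) makes the residual as small as is required in [2], without reference to $\zeta$. For higher orders we compare $\mathrm T$ with piecewise polynomials, and bound their concentration in two steps. The first uses a band much wider than necessary. Its test functions carry the Gegenbauer weight familiar from spectral reprojection [10].

**Lemma 2.** *There are absolute constants $c,Q_0\ge1$ with the following property. If $f$ is a polynomial of degree less than $r_j$ on each cell $I_j$ of a partition, where $1\le r_j\le\min\{r,\rho|I_j|\}$, then $\|f\|\le c^r\|\hat f\|_{[Q_0\rho]}$.*

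*Proof.* Let $p$ have degree less than $n$, and put $g=(1-x^2)^np$ and $I=(-1,1)$. By Laplace's integral formula, the Legendre polynomials satisfy $|P_l(x)|\le5^l$ for complex $|x|\le2$. Expanding $p$ in them gives $|p(x)|\le10^n\|p\|_I$ on this disc. Applied to $p(\cdot/2)$, the same bound gives $\|p\|_I\le2\cdot10^n\|p\|_{(-1/2,1/2)}$. Using this, and Cauchy's estimate on discs of radius one, we find an absolute $c_0\ge1$ with
$$\|p\|_I^2\le c_0^n\int_Ip\bar g,\qquad\|g\|_I\le\|p\|_I,\qquad\|g^{(n)}\|_I\le(c_0n)^n\|p\|_I .$$

Let $f_n$ equal $f$ on the cells with $r_j=n$, and zero elsewhere. Transplanting the construction to these cells gives $g_n\in\mathrm H^n(\mathbb R)$, supported on them, with
$$\|f_n\|^2\le c_0^n\langle f,g_n\rangle,\qquad\|g_n\|\le\|f_n\|,\qquad\|g_n^{(n)}\|\le(2c_0\rho)^n\|f_n\| .$$
Take $Q_0=c_0^2$ and split $\langle\hat f,\hat g_n\rangle$ at $|\omega|=Q_0\rho$. This gives
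$$\|f_n\|\le c_0^n\|\hat f\|_{[Q_0\rho]}+\Big(\frac{2c_0^2\rho}{2\pi Q_0\rho}\Big)^n\|f\|=c_0^n\|\hat f\|_{[Q_0\rho]}+\pi^{-n}\|f\| .$$
Sum over $1\le n\le r$. Since $\sum_{n\ge1}\pi^{-n}<1/2$, we get $\|f\|\le2rc_0^r\|\hat f\|_{[Q_0\rho]}$. ∎

The second step narrows the band. It requires an entire function with prescribed sign changes, which may cluster.

**Lemma 3.** *Let $Z=\{\xi_1<\dots<\xi_{2m}\}$ satisfy $\#(Z\cap J)\le|J|+r$ for all intervals $J$, and put $b=r+3$. There is an entire function $G$, real on $\mathbb R$, such that:*

*(a) $G(x)\prod_i(x-\xi_i)\ge0$ on $\mathbb R$;*

*(b) $G(x)e^{-\pi|\operatorname{Im}x|}$ is bounded on $\mathbb C$, and $1/G$ is bounded on $|\operatorname{Im}x|\ge y$ for each $y>0$;*

*(c) $|G(x)|\le(1+y^{-2})(1+|x-t|/y)^{2b}\,|G(t\pm\mathrm iy)|$ for all $x,t\in\mathbb R$ and $y>0$.*

*Proof.* Put $\lambda_0=-\infty$, and let $\lambda_i$ be the least even integer with $\lambda_i\ge\xi_{2i}$ and $\lambda_i>\lambda_{i-1}$. Define
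$$G(x)=\sin^2(\pi x/2)R(x),\qquad R(x)=\prod_{i=1}^m\frac{(x-\xi_{2i-1})(x-\xi_{2i})}{(x-\lambda_i)^2}.$$
The poles of $R$ are cancelled, its zeros are real, and $R(\infty)=1$. This gives (a) and (b).

The function $\Delta(s)=\#\{i:\xi_i\le s\}-2\#\{i\ge1:\lambda_i\le s\}$ is nonnegative and compactly supported. We claim that $\Delta\le b$. Given $s$, let $s_0\le s$ be the largest even integer that is not one of the $\lambda_i$. By induction on $i$, $\xi_{2i}\le s_0$ implies $\lambda_i<s_0$. Hence $\Delta(s_0)\le1$. Every even integer in $(s_0,s]$ is one of the $\lambda_i$, so
$$\Delta(s)\le1+(s-s_0+r)-(s-s_0-2)=b .$$

With $q(s)=s/(s^2+y^2)$ we have $\log|R(x+\mathrm iy)|=\int\Delta(s)q(x-s)\,ds$. For $d>0$, the function $q(s+d)-q(s-d)$ has integral zero and is positive exactly when $s^2<d^2+y^2$. Integrating over that interval shows that its positive and negative parts each have integral $2\operatorname{arsinh}(d/y)\le2\log(1+2d/y)$. Taking $d=|x-t|/2$, we obtain
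$$|R(x+\mathrm iy)|\le(1+|x-t|/y)^{2b}|R(t+\mathrm iy)| .$$
The quantity $|\sin(\pi(x+\mathrm iy)/2)|^2=\sin^2(\pi x/2)+\sinh^2(\pi y/2)$ varies with $x$ by a factor of at most $1+y^{-2}$. Finally, by Euler's product, $G$ is a limit of polynomials with only real zeros. Hence $|G(x)|\le|G(x+\mathrm iy)|$, and (c) follows. ∎

Call a finite set $Z\subset\mathbb R$ a *sign set* of a real function $f$ if $f(x)\prod_{\xi\in Z}(x-\xi)$ is almost everywhere nonnegative or almost everywhere nonpositive.

**Lemma 4.** *Let $\rho>0$ and $r\in\mathbb N$. Suppose that a real $f\in\mathrm L^2(\mathbb R)$ of compact support has a sign set with $\#(Z\cap J)\le\rho|J|+r$ for all intervals $J$. Then, with an absolute constant $c$,*
$$\|\hat f\|_{[Q\rho]}\le(cQ/\epsilon)^{2r+9}\,\|\hat f\|_{[(1+\epsilon)\rho/2]}\qquad(Q\ge1,\ 0<\epsilon\le1).$$

*Proof.* By dilation we may assume $\rho=1$. If $\#Z$ is odd, add a point far to the right, which preserves the hypotheses. Take $G$ and $b$ from Lemma 3. Replacing $f$ by $-f$ if necessary, we have $fG\ge0$.

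Let $\|\phi\|=1$ with $\hat\phi$ supported in $[-Q,Q]$. We must bound $\int f\phi$. To do so we write $\phi=\psi+Gu$ with $|u|\le v$, where $\psi$ and $Gv$ have spectrum in the narrow band.

*Step 1: the decomposition.* Put $y=b/Q$, $\alpha=\pi\epsilon/(2b+2)$ and $\kappa(x)=\operatorname{sinc}^{2b+2}(\alpha x)$. For $l=1,2$, let $\Gamma_l$ be the positively oriented boundary of the strip $|\operatorname{Im}s|<ly$, and define
$$u_l(x)=\frac1{2\pi\mathrm i}\int_{\Gamma_l}\frac{\phi(s)\,\kappa(s-x)}{G(s)\,(s-x)}\,ds,\qquad x\in\mathbb C\setminus\Gamma_l .$$
The function $\phi/G$ is analytic and bounded for $y\le|\operatorname{Im}s|\le2y$, and
$$|\kappa(x)|\le4^{b+1}e^{\pi\epsilon|\operatorname{Im}x|}(1+\alpha|x|)^{-2b-2}. \tag{8}$$
So the integrals converge and are analytic off $\Gamma_l$. By the residue theorem, $u_2=u_1$ for $|\operatorname{Im}x|<y$, and $u_2=u_1+\phi/G$ for $y<|\operatorname{Im}x|<2y$. The formulas
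$$\psi=\phi-Gu_2\quad(|\operatorname{Im}x|<2y),\qquad\psi=-Gu_1\quad(|\operatorname{Im}x|>y)$$
therefore define one entire function. Use the first for $|\operatorname{Im}x|\le3y/2$ and the second elsewhere. Then (8) and Lemma 3(b) show that $\psi$ has exponential type at most $\pi(1+\epsilon)$. On the real line, $\phi=\psi+Gu$ with $u=u_1$.

*Step 2: the majorant.* For real $x$, put
$$V(x)=|\kappa(x\pm\mathrm iy)|=\operatorname{sinc}^{b+1}(\alpha(x+\mathrm iy))\operatorname{sinc}^{b+1}(\alpha(x-\mathrm iy)).$$
This function is even, integrable and of exponential type $\pi\epsilon$. Let $\Phi(t)=|\phi(t+\mathrm iy)|+|\phi(t-\mathrm iy)|$, so that $\|\Phi\|\le2e^{2\pi Qy}=2e^{2\pi b}$. Define
$$v(x)=\frac1y\int_{\mathbb R}\frac{\Phi(t)}{|G(t+\mathrm iy)|}V(x-t)\,dt .$$
Then $|u|\le v$ on $\mathbb R$. Moreover $v\in\mathrm L^2$ has spectrum in $[-\epsilon/2,\epsilon/2]$, so $Gv$ has exponential type at most $\pi(1+\epsilon)$. By Lemma 3(c), $|G|v\le U*\Phi$, where
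$$U(x)=y^{-1}(1+y^{-2})(1+|x|/y)^{2b}V(x).$$
Since $b\ge4$, we have $\alpha y\ge\epsilon/Q$, and hence $1+|x|/y\le(Q/\epsilon)(1+\alpha|x|)$. Now (8) gives $\int U\le16(4e^\pi)^b(Q/\epsilon)^{2b+3}$. By Young's inequality,
$$\|Gv\|\le M:=32(4e^{3\pi})^b(Q/\epsilon)^{2b+3},\qquad\|\psi\|\le1+M .$$

*Step 3: conclusion.* By the Paley–Wiener theorem, $\psi$ and $Gv$ have spectrum in $|\omega|\le(1+\epsilon)/2$. Since $fG\ge0$,
$$\Big|\int f\phi\Big|\le\Big|\int f\psi\Big|+\int fGv\le(1+2M)\|\hat f\|_{[(1+\epsilon)/2]} .$$
Take the supremum over $\phi$, and note that $2b+3=2r+9$. ∎

We can now prove the main result.

**Theorem 2.** *Let $0<\epsilon\le1$ and $0<\delta<1$. There are constants $A=A(\epsilon)$ and $B=B(\epsilon,\delta)$ such that the following holds for every $r\in\mathbb N$, every partition and every $\mathrm T\subseteq\mathrm H_w^r$. If $\Omega$ is $(K,\delta)$-dense and*
$$K\ge\max\Big\{\frac{1+\epsilon}2\rho_r,\ A\gamma_r\Big\}+Br, \tag{9}$$
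*then*
$$C(\Omega,\mathrm T)\le\frac{16A^r}{1-\delta}.$$

*Proof.* Let $z$ be the maximum in (9), and put $\rho=2z/(1+\epsilon)$ and $r_j=\min\{r,n_j\}$. Then $\rho\ge z$ and $r_j\le\rho h_j$. Cut $I_j$ into $\lfloor\rho h_j/r_j\rfloor$ equal pieces, whose lengths lie in $[r_j/\rho,2r_j/\rho]$. Let $\mathrm S$ consist of the functions that are polynomials of degree less than $r_j$ on each piece of $I_j$.

A real $p\in\mathrm S$ has a sign set with at most $r_j$ points in each left-closed piece of $I_j$. Indeed, moving from left to right and skipping pieces where $p\equiv0$, take the interior zeros of odd order, and the left endpoint if the sign requires it. An interval $J$ meets at most two pieces without containing them, so $\#(Z\cap J)\le\rho|J|+2r$. Lemmas 2 and 4 now give $A_0=A_0(\epsilon)\ge1$ with
$$\|p\|\le A_0^r\|\hat p\|_{[z]} .$$
This extends to complex $p\in\mathrm S$, because on a symmetric band $\|\hat p\|_{[z]}^2=\|\widehat{\operatorname{Re}p}\|_{[z]}^2+\|\widehat{\operatorname{Im}p}\|_{[z]}^2$.

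Set $A=8eA_0$. Given $f\in\mathrm T$ with $\|f\|=1$, let $p\in\mathrm S$ be its Taylor polynomial at the left end of each piece. If $r_j<r$, then $p=f$ on $I_j$. On every other piece $J$, the integral form of the remainder and Young's inequality give
$$\|f-p\|_J\le\frac{|J|^r}{r!}\|f^{(r)}\|_J\le(2e/z)^r\|f^{(r)}\|_J .$$
Hence $\|f-p\|\le(2e\gamma_r/z)^r\le\frac14A_0^{-r}$, and
$$\|\hat f\|_{[z]}\ge A_0^{-r}\|p\|-\|f-p\|\ge\tfrac12A_0^{-r}\ge A^{-r}.$$
Lemma 1 completes the proof, with $B=15(1-\delta)^{-1}\log(16A/(1-\delta))$. ∎

## 4 Necessary conditions

In the next three lemmas, $\Omega\subseteq[-K,K]$ and the positive weights are arbitrary.

**Lemma 5.** *(a) If $0\ne q\in\mathrm H^m(\mathbb R)$ is supported in $[0,1]$ and $q^{(m)}\in\mathrm T$, then $C(\Omega,\mathrm T)\ge(2\pi K)^{-m}\|q^{(m)}\|/\|q\|$.*

*(b) If $K\ge1$, then $\sum_n\mu_n\le8KC_2$. Consequently, if a nonzero element of $\mathrm T$ is supported in an interval of length $\ell$, then $C(\Omega,\mathrm T)^2\ge1/(8K\ell)$.*

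*Proof.* Part (a) follows from $\|q^{(m)}\|_\Omega\le(2\pi K)^m\|q\|_\Omega\le(2\pi K)^m\sqrt{C_2}\|q\|$.

For (b), the transform of $e^{2\pi\mathrm i\xi x}\mathbf 1_{(0,1)}$ has modulus at least $2/\pi$ for $|\omega-\xi|\le1/2$. So each unit interval carries weight at most $\pi^2C_2/4$, and at most $3K$ such intervals cover $[-K,K]$. The last claim follows from $|\hat f|^2\le\ell\|f\|^2$. ∎

**Lemma 6.** *Suppose that $\mathrm T$ contains $D$ linearly independent functions supported in an interval $J\subseteq[0,1]$. If $0<\epsilon<1$ and $2K|J|\le(1-\epsilon)D$, then $C(\Omega,\mathrm T)\ge\exp(\epsilon^2D/4-1)$.*

*Proof.* Put $l=\lceil(1-\epsilon/2)D/2\rceil$ and $m=D-2l\ge\epsilon D/2-2$. It suffices to show that $C(\Omega,\mathrm T)\ge e^{m\epsilon/2}$, and we may assume $m\ge1$.

For $f$ in the span of the given functions, require that its Fourier coefficients on $J$ with indices of modulus less than $l$ vanish. Let $q$ be the $|J|$-periodic $m$-fold primitive of $f$ with mean zero. Require also that $q,\dots,q^{(m-1)}$ vanish at the left end of $J$. These are $2l-1+m<D$ linear conditions, so some $f\ne0$ satisfies them.

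Then $q\mathbf 1_J\in\mathrm H^m(\mathbb R)$, and Parseval's identity gives $\|f\|\ge(2\pi l/|J|)^m\|q\|_J$. Apply Lemma 5(a), noting that $l/(K|J|)\ge(1-\epsilon/2)/(1-\epsilon)\ge e^{\epsilon/2}$. ∎

**Lemma 7.** *Suppose that $\mathrm T$ contains all polynomials of degree less than $n$ on an interval of length $h$, extended by zero. If $n\le4Kh$, then*
$$C(\Omega,\mathrm T)\ge\exp\Big(\frac{n^2}{1200Kh}-1\Big).$$

*Proof.* Put $m=\lfloor n^2/(1200Kh)\rfloor\le n/300$. We may assume $m\ge1$. Let $d$ be the largest even integer not exceeding $n/(2m)$. Since $n/(2m)\ge150$, we have $d^2\ge n^2/(4.11m^2)$.

For $x=\sin^2\vartheta\in[0,1]$, define $p(x)=\sin^4(d\vartheta)/(d^2x)$. Since $\sin^2(d\vartheta)$ is a polynomial of degree $d$ in $x$ that vanishes at $0$ and $1$, the function $p$ is a polynomial of degree $2d-1$ with $p(0)=p(1)=0$. Also $0\le p\le\min\{1,1/(d^2x)\}$. Thus $q=p^m\mathbf 1_{(0,1)}$ lies in $\mathrm H^m(\mathbb R)$, has degree less than $n$, and satisfies $\|q\|\le\sqrt2/d$.

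At $x_0=\sin^2(\pi/(2d))\le\pi^2/(4d^2)$, Taylor's formula at $0$ and the Cauchy–Schwarz inequality give
$$(d^2x_0)^{-m}=q(x_0)\le\frac{x_0^{m-1/2}\|q^{(m)}\|}{(m-1)!\sqrt{2m-1}}\le(e/m)^mx_0^{m-1/2}\|q^{(m)}\| .$$
Therefore
$$\frac{\|q^{(m)}\|}{\|q\|}\ge\Big(\frac{16md^2}{e\pi^4}\Big)^m\ge\Big(\frac{n^2}{70m}\Big)^m .$$
After rescaling to the given interval, Lemma 5(a) yields $C(\Omega,\mathrm T)\ge(n^2/(140\pi mKh))^m$. This is at least $e^m$, because $140\pi e<1200$. ∎

Let $\tau_*=0.8335\ldots$ solve $\tau\operatorname{artanh}\tau=1$. Theorem 1(ii) admits every $\tau<\tau_*$ when $\lambda$ is small, and every $\lambda<1$ when $\tau$ is small. Both limits are exact.

**Theorem 3.** *(a) The conclusion of Theorem 1(ii) is false if $\tau>\tau_*$ or if $\lambda>1$.*

*(b) For each fixed $r$, Theorem 2 becomes false, whatever $A$ and $B$ are, if $1+\epsilon$ is replaced by a number less than one.*

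*(c) The factor $A^r$ in the conclusion of Theorem 2 cannot be replaced by $e^{o(r)}$.*

*Proof.* Let $\mathrm T$ consist of all piecewise polynomials of degree less than $r$ on $L$ equal cells. Then $\gamma_r=0$ and $\rho_r=rL=\dim\mathrm T$. Lemma 6, with $L\to\infty$, proves (b). With $r=1$ it also proves (a) for $\lambda>1$. If $L\ge B$ and $K=2rL$, then (9) holds, while Lemma 7 gives $C(\Omega,\mathrm T)\ge e^{r/2400-1}$. This proves (c).

Now let $\tau>\tau_*$. Define $\varphi$ by $\hat\varphi(\omega)=\omega/(\omega^2-\tau_*^2)$ for $|\omega|>1$, and $\hat\varphi(\omega)=0$ otherwise. Since $\omega\hat\varphi-1\in\mathrm L^2$, we have $\varphi\in\mathrm H^1(\mathbb R\setminus\{0\})$, and its piecewise derivative has transform $2\pi\mathrm i(\omega\hat\varphi-1)$. Hence
$$\frac{\|\varphi'\|^2}{4\pi^2}-\tau_*^2\|\varphi\|^2=2-\int_{|\omega|>1}\frac{\tau_*^2\,d\omega}{\omega^2-\tau_*^2}=2-2\tau_*\operatorname{artanh}\tau_*=0 .$$
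Fix $1<a<\tau/\tau_*$, and $\chi\in C_c^\infty(0,1)$ symmetric about $1/2$ with $\chi(1/2)=1$. Let $\mathrm T$ be spanned by
$$f_K(x)=\sqrt{aK}\,\chi(x)\,\varphi(aK(x-1/2)).$$
Here $\eta=1/2$, and $\gamma=\gamma_1$ by symmetry. As $K\to\infty$, we have $\|f_K\|\to\|\varphi\|$ and $\gamma_1/K\to2\pi a\tau_*<2\pi\tau$. So (6) holds for large $K$.

For $|\omega|\le K$, however, $|\hat f_K(\omega)|\le\|\varphi\|\,\|\hat\chi\|_{\{|\xi|\ge(a-1)K\}}=O(1/K)$. By Lemma 5(b), $C(\Omega,\mathrm T)\to\infty$. ∎

We have not determined the best coefficient of $\gamma_r$ for $r\ge2$.

## 5 Examples

**Piecewise algebraic polynomials.** Let $\mathrm T$ consist of all functions that are polynomials of degree less than $n_j$ on $I_j$. Put
$$\rho=\max_j n_j/h_j,\qquad\sigma=\max_j n_j^2/h_j,\qquad n_{\max}=\max_j n_j .$$

**Theorem 4.** *Let $0<\epsilon\le1$. There is $c=c(\epsilon,\delta)$ such that, for all partitions and degrees, every $(K,\delta)$-dense $\Omega$ with $K\ge(1+\epsilon)\rho/2+c\,n_{\max}$ satisfies*
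$$\frac{\sigma}{1200K}-1\le\log C(\Omega,\mathrm T)\le c\Big(1+\frac\sigma K\Big).$$

*Proof.* The lower bound is Lemma 7. For the upper bound we need a Markov inequality of order $r$. The Legendre polynomials satisfy $|P_l^{(m)}(\pm1)|\le(l(l+1))^m/(2^mm!)$. Integrating by parts $r$ times and using orthogonality gives
$$\int_{-1}^1\big(P_l^{(r)}\big)^2=\sum_{i=0}^{r-1}(-1)^i\Big[P_l^{(r+i)}P_l^{(r-1-i)}\Big]_{-1}^1\le\frac{(l(l+1))^{2r-1}}{(2r-1)!},$$
since $\sum_{i<r}\binom{2r-1}{r+i}=2^{2r-2}$. Let $p$ have degree less than $n$ and unit norm on $(-1,1)$. The Cauchy–Schwarz inequality, applied to its Legendre expansion, yields
$$\|p^{(r)}\|_{(-1,1)}^2\le\sum_{l<n}\frac{(l+1/2)^{4r-1}}{(2r-1)!}\le\frac{n^{4r}}{(2r)!}\le\Big(\frac{en^2}{2r}\Big)^{2r}.$$
After rescaling, $\gamma_r\le e\sigma/r$. Also $\rho_r\le\rho$.

Choose $r=\lceil2eA\sigma/K\rceil$, so that $A\gamma_r\le K/2$. Since $\sigma\le\rho\,n_{\max}\le2Kn_{\max}$, we have $r\le(4eA+1)n_{\max}$. If $c\ge2B(4eA+1)$, then $Br\le c\,n_{\max}/2\le K/2$. So (9) holds, and Theorem 2 gives the claim after enlarging $c$. ∎

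Since $n_{\max}\le\rho\max_jh_j$, the term $c\,n_{\max}$ is negligible on fine meshes and is always $O(\rho)$.

Theorem 4 also gives convergence rates beyond the root-exponential rate of [2]. Fix the nodes, and suppose that each $f|_{I_j}$ is analytic on a neighbourhood of $\overline{I_j}$. With $n_j=n$, the best approximation error is $O(e^{-an})$ for some $a>0$. Take $n=\lceil\alpha K^s\rceil$, where $1/2\le s\le1$. If $\alpha$ is small enough, Theorem 4 applies for large $K$ and gives $C(\Omega,\mathrm T)=O(e^{an/2})$. By (2),
$$\|f-\tilde f\|=O\big(e^{-a\alpha K^s/2}\big),\qquad\log C(\Omega,\mathrm T)=O(K^{2s-1}).$$
These are the exponents of the stability barrier proved in [4] for Fourier coefficients. For $s=1$, NUGS converges geometrically, as spectral reprojection does for suitable Fourier frames [9].

**Splines.** Fix an order $n$ and knots $t_1\le\dots\le t_{D+n}$ in $[0,1]$ with $\ell=\min_i(t_{i+n}-t_i)>0$. Distinct knots may be arbitrarily close. Let $\mathrm T$ be spanned by the corresponding B-splines $N_1,\dots,N_D$ of degree $n-1$, and let $\nu(J)$ count the knots in $J$ with multiplicity.

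We use the following standard facts [7, Ch. 5]. Each $N_i$ is supported on $[t_i,t_{i+n}]$, takes values in $[0,1]$, and has total variation at most $2$. For $f=\sum a_iN_i$ we have $\sum|a_i|^2(t_{i+n}-t_i)\le c_n\|f\|^2$, with $c_n$ depending only on $n$. If the $a_i$ are real, then $f$ has no more sign changes than the sequence $(a_i)$.

**Theorem 5.** *Fix $n$, $\delta$ and $0<\epsilon\le1$, and let $\Omega$ be $(K,\delta)$-dense. The constants below do not depend on the knots, $\Omega$ or $K$.*

*(i) For each $b\in\mathbb N$ there is $\theta$ such that $C(\Omega,\mathrm T)\le\theta$ whenever $K\ge\theta$,*
$$K\ell\ge1/b\qquad\text{and}\qquad\nu(J)\le(2-\epsilon)K|J|+b\ \text{ for all intervals }J .$$

*(ii) For each $\theta\ge1$ there is $b$ such that $K\ge1$ and $C(\Omega,\mathrm T)\le\theta$ imply*
$$K\ell\ge1/b\qquad\text{and}\qquad\nu(J)\le(2+\epsilon)K|J|+b\ \text{ for all intervals }J .$$

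*Proof.* (i) For $s>0$ we have $\|N_i(\cdot+s)-N_i\|^2\le2s$, and at most $2n$ of these differences are nonzero at almost every point. Hence $\|f(\cdot+s)-f\|^2\le4nc_ns\|f\|^2/\ell$ for $f\in\mathrm T$. The mean of $|e^{2\pi\mathrm i\omega s}-1|^2$ over $0<s<1/z$ is at least $1$ when $|\omega|\ge z$. Averaging therefore gives $E(\mathrm T,z)^2\le2nc_n/(z\ell)$. Thus $\beta(\mathrm T,QK)\ge1/2$ for some $Q=Q(n,b)\ge1$.

Let $f\in\mathrm T$ be real, and take a sign set $Z$ of least cardinality. By minimality, $f$ does not vanish identically between consecutive points of $Z$. So $f$ changes sign at least $\#(Z\cap J)-2$ times inside $J$. At most $\nu(J)+n$ B-splines are nonzero there, whence $\#(Z\cap J)\le\nu(J)+n+1$.

Apply Lemma 4 to the real and imaginary parts of elements of $\mathrm T$, with $\rho=(2-\epsilon)K\ge K$, $r=b+n+1$, and $\epsilon/2$ in place of $\epsilon$. This bounds $\beta(\mathrm T,(1-\epsilon^2/4)K)$ from below in terms of $n$, $b$ and $\epsilon$. Lemma 1 applies once $K$ is large.

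(ii) Lemma 5(b) gives $K\ell\ge1/(8\theta^2)$. A closed interval $J\subseteq[0,1]$ contains the supports of at least $\nu(J)-n$ B-splines. Lemma 6, with $\epsilon/3$ in place of $\epsilon$, gives
$$\nu(J)-n\le\max\Big\{\frac{2K|J|}{1-\epsilon/3},\ \frac{36(1+\log\theta)}{\epsilon^2}\Big\}.$$
Since $2/(1-\epsilon/3)\le2+\epsilon$, the claim follows. ∎

For example, take $L$ equal cells and interior knots of multiplicity $m\le n$. As $L\to\infty$, reconstruction is stable if $K\ge(1+\epsilon)mL/2$. By Lemma 6, it is exponentially unstable if $K\le(1-\epsilon)mL/2$. The linear scaling found in [2] therefore has the exact constant $m/2$, whatever the degree and whatever $\delta<1$.
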